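# Two stable distributions cross a bounded number of times: identification and goodness-of-fit testing based on quantile conditional means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that there is an absolute constant $N$ such that two different stable densities take a common positive value at fewer than $N$ points. No restriction is placed on the four parameters. It follows that a stable distribution is determined by any $N$ of its quantiles, and by its conditional means over any $N$ non-overlapping quantile splits. It also follows that the total variation distance between two stable distributions is at most $N$ times their Kolmogorov distance. We obtain a location and scale invariant test of the one-sided Lévy hypothesis that uses a fixed finite set of conditional mean ratios and is consistent against every other stable distribution. We also show that stable densities can be estimated in total variation at the rate $n^{-1/2}$, uniformly over the whole class. The proof gives no numerical value of $N$, but we show that $N\ge 6$.

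## 1. Introduction

Stable distributions are the limits of normalised sums of i.i.d. random variables and a standard model for heavy-tailed data, see [10, 20]. Their densities are rarely explicit and, outside the Gaussian case, their variances are infinite. Much of the inference for this class therefore rests on a few quantiles, as in the estimators of Fama and Roll [5] and McCulloch [9], or the method of simulated quantiles [3]. Pączek, Jelito, Pitera and Wyłomańska [12] use quantile conditional moments instead, and test the one-sided Lévy hypothesis with the ratio of two of them; see also [13].

Conditional moments over *all* quantile splits characterise a distribution, see [6], but a test can use only a few splits. For example, the statistic $O_n$ of [12] compares the conditional means over $(0,0.3)$ and $(0.8,0.95)$. For a positive stable law with a small index their ratio is close to zero, and shifting the law to the right moves the ratio continuously towards one. Hence some stable alternative reproduces the Lévy value exactly. This raises a question that underlies all the methods above. Does a fixed finite number of quantile characteristics separate all stable distributions, wherever the levels are placed?

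Counting parameters does not answer it, since two members of this four-parameter class can share five quantiles. Analyticity does not answer it either. The levels may lie arbitrarily far in the tails, and the densities degenerate as the index tends to $0$. Moreover, power tails compete with exponentially small ones near the Gaussian and the totally skewed laws.

In the present paper we answer the question affirmatively, by bounding the number of crossings of two stable densities by an absolute constant. This gives a location invariant test based on conditional means, a direction left open in [12, Section 5], that detects every stable alternative. It also gives finite-sample guarantees for testing and estimation that are uniform over the stable class.

The closest earlier results concern a single law or special subfamilies. Kwaśnicki [7] counted the zeros of the derivatives of one stable density. Simon studied total positivity for the dilations of one stable law [16] and stochastic orderings of powers of positive stable variables [15]. Zieliński [19] considered the dispersive ordering of symmetric stable laws. We are not aware of an earlier crossing bound for two arbitrary stable laws.

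Our proof borrows two ideas from the study of limit cycles. The first is the reduction of a uniform bound to degenerating sequences, see [14]. The second is the use of the Hilbert basis theorem to produce a linear differential equation with controlled coefficients, see [11].

Section 2 fixes the notation, and Section 3 contains the main theorem and the lower bound. Section 4 introduces the location invariant test, and Section 5 gives a uniform power bound. Section 6 applies the theorem to density estimation, and Section 7 concludes. The crossing bound itself is proved in the Appendix.

## 2. Preliminaries

A random variable $X$ is *stable*, with parameters $\alpha\in(0,2]$, $\beta\in[-1,1]$, $\sigma>0$ and $\mu\in\mathbb R$, if
$$
\log\mathbb E e^{itX}=i\mu t-(\sigma t)^\alpha-i\beta\tan\tfrac{\pi\alpha}{2}\,\big(\sigma t-(\sigma t)^\alpha\big),\qquad t>0. \tag{1}
$$
The right-hand side is extended smoothly to $\alpha=1$, see [10]. The density $f$ of $X$ is smooth. It is positive on $\mathbb R$ unless $\alpha<1$ and $|\beta|=1$, in which case it is positive exactly on an open half-line. We write $F$ for the distribution function and $Q$ for the quantile function. The *one-sided Lévy laws* form the location-scale family $\mathcal L$ given by $\alpha=1/2$ and $\beta=1$.

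For a quantile split $0<a<b<1$, the quantile conditional mean (QCM) and its sample version are, as in [12],
$$
\mu_X(a,b):=\frac1{b-a}\int_a^bQ(p)\,dp,\qquad \hat\mu_X(a,b):=\frac1{[nb]-[na]}\sum_{j=[na]+1}^{[nb]}X_{(j)}.
$$
Here $X_{(j)}$ are the order statistics of an i.i.d. sample of size $n$. For stable $X$ we have $\hat\mu_X(a,b)-\mu_X(a,b)=O_{\mathbb P}(n^{-1/2})$, see [17].

We use the Kolmogorov distance $d_K(F,G):=\sup|F-G|$ and the total variation distance $d_{TV}\ge d_K$. The empirical distribution function $F_n$ satisfies, by [8],
$$
\mathbb P[d_K(F_n,F)>t]\le2e^{-2nt^2},\qquad t>0. \tag{2}
$$

## 3. Crossings of two stable distributions

### 3.1. A uniform upper bound

**Theorem 1.** *There is an integer $N$ such that, for any two different stable distributions:*

1. *the set $\{x:f_1(x)=f_2(x)>0\}$ has fewer than $N$ elements;*
2. *$Q_1(p)=Q_2(p)$ for fewer than $N$ levels $p\in(0,1)$;*
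3. *among any $N$ non-overlapping quantile splits there is one on which the two QCMs differ;*
4. *$d_{TV}(F_1,F_2)\le N\,d_K(F_1,F_2)$.*

*Proof.* By Proposition 6, proved in the Appendix, the set in claim 1 has at most $N_0$ elements, where $N_0$ is absolute. Put $N:=N_0+2$.

Common quantiles are zeros of $F_1-F_2$ in the interval on which both densities are positive. By Rolle's theorem there are at most $N_0+1$ of them, which gives claim 2. If the QCMs agree on $(a,b)$, then $Q_1-Q_2$ vanishes somewhere in $(a,b)$, which gives claim 3.

The set in claim 1 and the finite endpoints of the two supports make up at most $N$ points. The function $F_1-F_2$ is monotone on each complementary interval and vanishes at $\pm\infty$. Thus $\int|f_1-f_2|\le2N\,d_K(F_1,F_2)$, which is claim 4. ∎

### 3.2. A lower bound

**Proposition 2.** *There are two different stable distributions with five common quantiles. In particular, $N\ge6$.*

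*Proof.* At the Cauchy law $(\alpha,\beta,\sigma,\mu)=(1,0,1,0)$, the directional derivatives of (1) are the functions $t(z_0+z_1\log t)$ with arbitrary $z_0,z_1\in\mathbb C$. The corresponding derivative of $F(x)$ is
$$-\frac1\pi\operatorname{Im}\int_0^\infty e^{-(1+ix)t}(z_0+z_1\log t)\,dt.$$
After multiplication by $1+x^2$, these derivatives fill the real span of $1$, $x$ and
$$
v_1(x):=\tfrac12\log(1+x^2)+x\arctan x,\qquad v_2(x):=\tfrac x2\log(1+x^2)-\arctan x .
$$

The function $v_1(x)-\pi x/2$ is positive at $-1$, negative at $1$, and asymptotic to $\log x$ at $+\infty$. Subtracting a small positive multiple of $x$ produces the signs $+,-,+,-$. Adding a much smaller positive multiple of $v_2$ then produces $-,+,-,+,-,+$. For a small displacement of the parameters in this direction, the difference of the two distribution functions has the same six alternating signs. ∎

## 4. Location invariant goodness-of-fit test

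Fix any splits $0<a_1<b_1\le a_2<\dots\le a_N<b_N<1$, and set
$$
R_j(X):=\frac{\mu_X(a_j,b_j)-\mu_X(a_1,b_1)}{\mu_X(a_N,b_N)-\mu_X(a_1,b_1)},\qquad 1<j<N.
$$
These ratios are location and scale invariant. Let $R_j^{\mathcal L}$ be their common values on $\mathcal L$, and let $\hat R_j$ be their sample versions. For $n$ large enough that every split contains an observation, define
$$
U_n:=\sqrt n\max_{1<j<N}|\hat R_j-R_j^{\mathcal L}|.
$$
The distribution of $U_n$ is the same for all members of $\mathcal L$, so its quantiles can be simulated.

**Proposition 3.** *Let $\epsilon\in(0,1)$. The test that rejects when $U_n$ exceeds its null $(1-\epsilon)$-quantile has level at most $\epsilon$. Its power tends to one against every stable distribution outside $\mathcal L$.*

*Proof.* The level holds by construction. Under the null hypothesis $U_n=O_{\mathbb P}(1)$, so the critical values are bounded.

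Suppose that $X$ is stable and $R_j(X)=R_j^{\mathcal L}$ for all $j$. Choose the member of $\mathcal L$ whose first and last QCMs equal those of $X$. Then all $N$ QCMs agree, so $X$ has this law by Theorem 1. For a stable law outside $\mathcal L$ some ratio therefore differs, and $U_n\to\infty$ in probability. ∎

The same splits work for the null hypothesis given by any other fixed pair $(\alpha,\beta)$.

## 5. Test power

Theorem 1 also gives a power bound that is uniform in the alternative. The test below does not require the value of $N$.

**Proposition 4.** *Let $\epsilon\in(0,1)$ and $t_n:=\sqrt{\log(2/\epsilon)/(2n)}$. The test that rejects when $\inf_{G\in\mathcal L}d_K(F_n,G)>t_n$ has level at most $\epsilon$. Its power is at least $1-\epsilon$ against every stable $F$ with $\inf_{G\in\mathcal L}d_{TV}(F,G)>2Nt_n$.*

*Proof.* By (2), the event $d_K(F_n,F)\le t_n$ has probability at least $1-\epsilon$. On this event the test accepts if $F\in\mathcal L$. For the stated alternatives, Theorem 1 gives $\inf_{G\in\mathcal L}d_K(F,G)>2t_n$, so on the same event the test rejects. ∎

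## 6. Application

We now apply Theorem 1 to estimation, using the minimum distance argument of Yatracos [18]; see also [2]. Let $\mathcal S$ be the class of all stable distributions. Choose $\hat F_n\in\mathcal S$ measurably, so that $d_K(\hat F_n,F_n)$ is within $1/n$ of its infimum over $\mathcal S$.

**Proposition 5.** *For an i.i.d. sample from any distribution $F$ and any $n\ge1$,*
$$
\mathbb E\,d_{TV}(\hat F_n,F)\le(2N+1)\inf_{G\in\mathcal S}d_{TV}(F,G)+\frac{4N}{\sqrt n}.
$$

*Proof.* For $G\in\mathcal S$ we have $d_K(\hat F_n,G)\le2d_K(F_n,F)+2d_{TV}(F,G)+1/n$. By (2), $\mathbb E\,d_K(F_n,F)\le\sqrt{\pi/(2n)}$. It remains to apply claim 4 of Theorem 1 to $\hat F_n$ and $G$, and then the triangle inequality. ∎

The rate is therefore uniform up to the boundaries $\alpha=2$ and $\beta=\pm1$, and as $\alpha\to0$. The bound also allows for contamination of the stable model.

## 7. Conclusions

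We have shown that a fixed number of quantiles or QCMs, placed arbitrarily, identifies every stable distribution. We have also shown that the Kolmogorov and total variation distances are equivalent on the stable class. Two questions remain. The proof is by contradiction, so it gives no numerical upper bound on $N$, and we do not know whether six quantiles always suffice. The theorem also does not cover identification by quantile conditional variances.

## Appendix

In this section we prove the result on which Theorem 1 rests. The notation is local to the Appendix.

**Proposition 6.** *There is an integer $N_0$ such that, for any two different stable densities, the set $\{x:f_1(x)=f_2(x)>0\}$ has at most $N_0$ elements.*

The idea is to follow a sequence of pairs with more and more crossings. We split each density into at most two parts whose high derivatives have explicit asymptotics. When parts of the two densities cancel to leading order, we find the next order. One term then dominates a suitable derivative of $f_1-f_2$, which contradicts Rolle's theorem.

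### A.1. Setting

Suppose that the proposition fails. Then there are pairs of different stable densities, indexed by $n$, and intervals $J_n$ on which both are positive, such that the number of zeros of $g:=f_1-f_2$ in $J_n$ tends to infinity. By Rolle's theorem,
$$
\text{for each fixed } m,\ g^{(m)}\text{ has a zero in }J_n\text{ for all large }n. \tag{3}
$$

We suppress $n$. Limits and the symbols $O,o$ refer to $n\to\infty$ with $m$ fixed, and are uniform in $x\in J_n$. A star marks a limit. The letter $C$ denotes constants independent of $n$ and $x$. The symbol $\Delta$ denotes the value for the first law minus the value for the second.

Call a quantity *tame* if it is given on $J_n$ by one formula in $x$ and finitely many constants, which may depend on $n$. The formula may use arithmetic operations, absolute values, $\exp$, $\log$, and sines and cosines of uniformly bounded arguments. The real exponential field with restricted analytic functions is o-minimal [4]. Hence $J_n$ splits into at most $C$ intervals or points on each of which a given tame quantity is monotone and of constant sign.

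Split $J_n$ further into $O(r)$ intervals on which the arctangent of the quantity oscillates by at most $1/r$, and keep one with the most zeros of $g$. Let $r\to\infty$ slowly and pass to a subsequence. The quantity then has constant sign and converges to a constant in $[-\infty,\infty]$, while the number of zeros still tends to infinity. A diagonal argument does the same for countably many quantities. *We make this reduction, without further comment, for every tame quantity below.*

We need three more terms.

- A smooth function $u$ on $J_n$ is *regular*, with *sizes* $H_m$ and *limit sequence* $(\gamma_m)$, if the $H_m$ are positive and tame, $u^{(m)}/H_m\to\gamma_m\in\mathbb R$ for every large $m$, and $\gamma_m\neq0$ for infinitely many $m$.
- Two regular functions are *resonant* if the ratio of their sizes has a finite positive limit for every large $m$.
- Resonant functions $u_1,u_2$ *cancel* if $(u_1-u_2)^{(m)}=o(H_m)$ for every large $m$.

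We also use *moment uniqueness*. If a signed measure $\nu$ on $\mathbb R\setminus\{0\}$ satisfies $\int|t|^{m_0}e^{|t|/C}d|\nu|<\infty$ and all its moments of order at least $m_0$ vanish, then $\nu=0$.

### A.2. Splitting one density

Consider one of the two laws, with $\alpha\to\alpha^*\in[0,2]$. Put
$$
h_\alpha(s):=-s^\alpha\ \text{ if }\alpha^*<1,\qquad h_\alpha(s):=\frac{s^\alpha-s}{\alpha-1}\ \text{ if }\alpha^*\ge1,
$$
with $h_1(s)=s\log s$. For either sign $\varepsilon=\pm1$, and with new values of $\mu$ and $\sigma$, the law is that of $\mu+\varepsilon\sigma Y$, where
$$
\log\mathbb Ee^{sY}=\kappa(s):=h_\alpha(s)\cos\theta+is^\alpha\sin\theta,\qquad s\in i(0,\infty).
$$

If $\alpha^*<1$, this is the strictly stable form of [20], with $\theta=\pi\alpha\rho$ and $\rho=\mathbb P[Y>0]$. Changing $\varepsilon$ replaces $\rho$ by $1-\rho$ and keeps $\mu$ and $\sigma$.

If $\alpha^*\ge1$, then (1) shows that $(\cos\theta,\sin\theta)$ is a positive multiple of
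$$
\Big((\alpha-1)\big(\beta\tan\tfrac{\pi\alpha}2\sin\tfrac{\pi\alpha}2-\cos\tfrac{\pi\alpha}2\big),\ (1+\beta)\sin\tfrac{\pi\alpha}2\Big),
$$
where $\beta$ is the skewness of $Y$. This vector is continuous on $[\frac12,2]\times[-1,1]$, and its first coordinate is positive when the second vanishes. Hence $0\le\theta^*<\pi$ and $\operatorname{Re}\kappa(it)\le-t^\alpha/C$. The laws of $Y$ lie in a compact family of non-degenerate laws, so the two choices of $\varepsilon$ differ by an affine map that is bounded together with its inverse.

With $y:=\varepsilon(x-\mu)/\sigma$, Fourier inversion reads
$$
f(x)=\frac1{\pi\sigma}\operatorname{Im}\int_0^{i\infty}e^{\kappa(s)-sy}\,ds. \tag{4}
$$
Let $f^0$ be the totally skewed stable density obtained by putting $\theta=0$ in (4). Set $\lambda:=\alpha|y|^{-\alpha}$ and $\omega:=1/|x-\mu|$. One of the following four cases occurs, and it defines the *slow part* $u$ of $f$.

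| Type | Condition | Choice of $\varepsilon$ | Slow part $u$ |
|---|---|---|---|
| L (Laplace) | $\alpha^*<1$, $\lambda$ bounded | so that $y>0$ | $f$ |
| P (peak) | $\alpha^*<1$, $\lambda\to\infty$ | $1$, unless this gives $\rho^*>1/2$ | $f-f^0$ |
| B (bulk) | $\alpha^*\ge1$, $y$ bounded | $1$ | $f$ |
| T (tail) | $\alpha^*\ge1$, $y\to\pm\infty$ | so that $y>0$ | $f$ if $\theta^*>0$, and $f-f^0$ if $\theta^*=0$ |

The *fast part* is $v:=f-u$, and we say that it has type S (saddle). It either vanishes on $J_n$, or equals $f^0$ and is positive there. We discard $v$ if it vanishes, and we discard $u=f-f^0$ if $\theta=0$.

**Lemma 7.** *Every remaining part is regular. Except for type P, the sizes form a geometric sequence in $m$. If both parts are present, $H_m$ are the sizes of $u$, and $k$ is the common ratio of the sizes of $v$, then $kH_m/H_{m+1}\to\infty$ for every $m$.*

*Proof.* **Type B.** Take $H_m=\sigma^{-m-1}$. The limit sequence consists of the derivatives at $y^*$ of a stable density of index $\alpha^*\ge1$. This density is analytic on $\mathbb R$ and is not a polynomial.

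**Type L.** Put $b:=y^{-\alpha}\cos\theta$ and $c:=y^{-\alpha}\sin\theta$. Both $\alpha|b|$ and $c$ are at most $\pi\lambda$, and $c>0$ because $f>0$. Rotating the path in (4) onto the positive half-line gives
$$
u^{(m)}=\frac{(-\varepsilon)^m\omega^{m+1}}\pi\int_0^\infty t^mw(t)\,dt,\qquad w(t):=e^{-t-bt^\alpha}\sin(ct^\alpha). \tag{5}
$$
Let $D:=e^{-b}(|\sin c|+\alpha c)$. From $|t^\alpha-1|\le\alpha|\log t|\max(1,t^\alpha)$ we get $|w|/D\le Ct^{-C}e^{-t/2}$. Moreover, $w/D$ converges to a function $W$ which is a non-zero multiple of
$$
e^{-t-b^*t^{\alpha^*}}\frac{\sin(c^*t^{\alpha^*})}{c^*}\ \text{ if }\alpha^*>0,\qquad e^{-t}t^{-\lambda^*}(q_0+q_1\log t)\ \text{ if }\alpha^*=0. \tag{6}
$$
The quotient means $t^{\alpha^*}$ when $c^*=0$. The vector $(q_0,q_1)$ is the limit of $(\sin c,\alpha c\cos c)/(|\sin c|+\alpha c)$, and it is non-zero. By dominated convergence and moment uniqueness, $u$ is regular with $H_m=D\omega^{m+1}$.

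**Type T.** Let $\Phi$ be $e^\kappa$ or $e^\kappa-e^{h_\alpha}$, according to the definition of $u$. For $0\le\operatorname{Re}s\le2$ and $\operatorname{Im}s\ge0$ we have $\operatorname{Re}\kappa(s)\le C-|s|^\alpha/C$, uniformly for $(\alpha,\theta)$ near its limit. For $T\in[\frac12,2]$ we may therefore move the path to $[0,T]\cup[T,T+i\infty)$. This gives
$$
u^{(m)}=\frac{(-\varepsilon)^m}{\pi\sigma^{m+1}}\Big(\int_0^Ts^me^{h_\alpha(s)\cos\theta-sy}\sin(s^\alpha\sin\theta)\,ds+E_m\Big), \tag{7}
$$
where $E_m:=\operatorname{Im}\int_T^{T+i\infty}s^m\Phi(s)e^{-sy}ds$. The term $E_m$ and its first derivatives in $(T,y,\alpha,\log\theta)$ are $O(\theta ye^{-Ty})$.

Take $T=1$ and substitute $s=t/y$. We find that $u$ is regular with $H_m=y^{-\alpha}\omega^{m+1}\sin\theta$ and
$$\gamma_m=\frac{(-\varepsilon)^m}{\pi}\int_0^\infty t^mW(t)\,dt,\qquad W(t)=t^{\alpha^*}e^{-t}.$$

**Type P.** Put $A:=1/\alpha$, $l:=m+1$, $M_m:=A\Gamma(lA)$ and $r_m:=M_{m+1}/M_m$. Let $S_l(\rho):=\sin(\pi\rho l)/\rho$, with $S_l(0)=\pi l$, and write $u(x)=\sigma^{-1}U(y)$. At $y=0$ we rotate the path in (4) to the ray $\arg s=\pi\rho$ and obtain
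$$U^{(m)}(0)=\pi^{-1}(-1)^m\rho M_mS_l(\rho).$$

For all $\rho\in[0,1]$ we have $|e^{\kappa(it)}|\le\exp(-t^\alpha\cos\frac{\pi\alpha}2)$, and $(\cos\frac{\pi\alpha}2)^{-A}$ is bounded. Write $e^\kappa-e^{h_\alpha}$ as the integral over $[0,\rho]$ of $\partial_\rho e^\kappa=i\pi\alpha e^{-i\theta}s^\alpha e^\kappa$, and take $t^\alpha$ as the integration variable. Uniformly on $\mathbb R$, we get
$$
U^{(m)}=O(\rho M_m),\qquad\rho\,\partial_\rho U^{(m)}=O(\rho M_m),\qquad\partial_\alpha U^{(m)}=O(A^C\rho M_m). \tag{8}
$$

The digamma function satisfies $\psi(z)<\log z$, so $r_m\le((l+1)A)^A$. Since $|y|=(A\lambda)^{-A}$, for every $C$ we have
$$
A^C|y|r_m\le A^C\big((l+1)/\lambda\big)^A\to0. \tag{9}
$$
By (8) and (9), $U^{(m)}(y)-U^{(m)}(0)=o(\rho M_m)$. Since $\rho^*\le1/2$, we also have, with $C$ independent of $l$,
$$
1/C\le|S_l(\rho^*)|+|S_{l+1}(\rho^*)|\le Cl. \tag{10}
$$
Thus $u$ is regular with $H_m=\rho M_m\sigma^{-l}$ and $\gamma_m=\pi^{-1}(-\varepsilon)^mS_l(\rho^*)$.

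**Type S.** We use the saddlepoint method [1]. Define $k>0$ by $h_\alpha'(\sigma k)=y$, and put $\eta:=(\sigma k)^2h_\alpha''(\sigma k)$.

In case T we have $\sigma k\to\infty$. Hence $\eta=\alpha(\sigma k)^\alpha\to\infty$ and $k/\omega\to\infty$.

In case P we have $y<0$ and $\sigma k=(\alpha/|y|)^{1/(1-\alpha)}\ge\alpha/|y|$. Hence $\eta\ge(1-\alpha)\alpha^\alpha\lambda\to\infty$, and $\sigma k/r_m\to\infty$ by (9). In both cases $kH_m/H_{m+1}\to\infty$.

Let $q_\alpha(t):=\int_1^t(t-z)z^{\alpha-2}dz$. Then $h_\alpha(\sigma kt)-\sigma kty=-\eta/\alpha+\eta q_\alpha(t)$. Inversion along the line $\operatorname{Re}s=\sigma k$ gives
$$
v^{(m)}=(-\varepsilon)^mk^{m+1}(2\pi\eta)^{-1/2}e^{-\eta/\alpha}\,G_m(\alpha,\eta^{-1/2}), \tag{11}
$$
where
$$
G_m(\alpha,\xi):=\frac1{\sqrt{2\pi}}\int_{\mathbb R}(1+i\xi z)^me^{q_\alpha(1+i\xi z)/\xi^2}dz .
$$

For $z>0$ and $\alpha\in[0,2]$,
$$
\frac d{dz}\operatorname{Re}q_\alpha(1+iz)=-|1+iz|^{\alpha-1}\frac{\sin((\alpha-1)\arctan z)}{\alpha-1}\le-\frac z{1+z^2}.
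$$
The exponential in $G_m$ is therefore at most $(1+\xi^2z^2)^{-1/(2\xi^2)}$ in modulus, and this bound decreases as $|\xi|$ decreases. The exponent equals $-z^2\int_0^1(1-r)(1+ir\xi z)^{\alpha-2}dr$, so its derivatives in $(\alpha,\xi)$ are bounded by polynomials in $z$. Thus $G_m$ is of class $C^6$ for $\alpha\in[0,2]$ and small $|\xi|$. It is even in $\xi$, and Taylor expansion gives
$$
\log G_m=\frac1\eta\Big(-\frac{m^2}2+\frac{m(\alpha-1)}2+\chi(\alpha)\Big)+\Omega_m. \tag{12}
$$
Here $\chi$ is a polynomial, $\Omega_m$ and $\partial_\alpha \Omega_m$ are $O(\eta^{-2})$, and $\partial \Omega_m/\partial(1/\eta)=O(\eta^{-1})$. In particular, $v$ is regular with sizes $k^{m+1}\eta^{-1/2}e^{-\eta/\alpha}$. ∎

### A.3. Cancellation

**Lemma 8.** *Parts that cancel have the same type. For types L, T and S they also have the same sign $\varepsilon$.*

*Proof.* Consider a part of type P. If $\alpha^*=0$, then $\psi'(z)>1/z$ gives
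$$\log(r_{m+1}/r_m)\ge A\log\frac{l+2}{l+1}\to\infty.$$
Such a part is not resonant with a part whose sizes are geometric. If $\alpha^*>0$, then by (10) and $A^*>1$ the sequence $M_m^*S_l(\rho^*)$ is not bounded by $C^mm!$ for any $C$. The limit sequences of all other types do satisfy such a bound. So type P can cancel only with type P.

For types L, T and S, the limit sequence consists of the moments of a non-zero measure on the half-line $-\varepsilon(0,\infty)$. By moment uniqueness, cancellation makes the two measures equal up to a dilation and a constant factor. In particular, the signs $\varepsilon$ agree. The measure is a point mass only for type S. For type T we have $W(t)\sim t^{\alpha^*}$ at zero, with $\alpha^*\ge1$. For type L, (6) shows that $W$ behaves at zero like a multiple of $t^a$ or $t^a\log t$, with $a<1$. Hence these three types do not cancel with one another.

Finally, fix a large $m_0$ and consider the function $\varphi(\xi):=\sum_j\gamma_{m_0+j}\xi^j/j!$. Cancelling parts have the same $\varphi$, up to a dilation and a constant factor. For type B, $\varphi$ is analytic on $\mathbb R$, and it is $O(|\xi|^{-m_0-2})$ at both ends by the path deformation in (7). For type S it is an exponential. For type T it has a real singularity. For type L it decays more slowly than $|\xi|^{-m_0-2}$ at one end. So type B can cancel only with type B. ∎

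**Lemma 9.** *Suppose that a part of $f_1$, with sizes $H_m$, cancels with a part of $f_2$. Then one of the following holds.*

1. *Their difference is regular with sizes $\delta H_m$ or, for type P only, $\delta H_{m+1}$. Here $\delta>0$ is tame and does not depend on $m$.*
2. *The parts have type S and $f_1^0\equiv f_2^0$.*

*Proof.* We treat the five types in turn.

**Type B.** By resonance, after an affine change of $x$ both laws converge and $J_n$ shrinks to a point. The limit densities are analytic and differ by a polynomial, so they are equal.

Write the cumulant functions as $K(s)=\mu s+bh_\alpha(s)+ics^\alpha$. Let $\delta>0$ be the distance between the two vectors $(\mu,b,c,\alpha)$. Then $\delta\to0$ and, for a unit vector $(e_0,\dots,e_3)$,
$$
\Delta K/\delta\to\Psi:=e_0s+e_1h_{\alpha^*}+ie_2s^{\alpha^*}+e_3\big(b^*\partial_\alpha h_{\alpha^*}+ic^*s^{\alpha^*}\log s\big).
$$
Suppose that $\Psi\equiv0$. Its imaginary part on $(0,\infty)$ gives $e_2=e_3c^*=0$. The second derivative of its real part gives $e_3b^*=e_1=0$. Since $(b^*,c^*)\neq0$, all $e_j$ vanish, which is impossible.

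By dominated convergence, $\Delta f/\delta$ converges with all derivatives to the inverse transform of $\Psi e^{K^*}$. This function is non-zero, analytic on $\mathbb R$, and vanishes at infinity. Hence infinitely many of its der<br>ivatives at the limit point are non-zero.

**Type L.** The weights (6) satisfy $\limsup_{t\to\infty}t^{-1}\log|W(t)|=-1$, so cancellation forces $\omega_1/\omega_2\to1$. Put $\omega:=\omega_1$ and $\nu:=1-\omega_1/\omega_2\to0$. By (5),
$$
\Delta u^{(m)}=\frac{(-\varepsilon)^m\omega^{m+1}}\pi\int_0^\infty t^me^{-t}V(\log t)\,dt,\qquad V:=\operatorname{Im}(e^{\kappa_1}-e^{\kappa_2}),
$$
where
$$
\kappa_1(z):=\zeta_1e^{\alpha_1z},\qquad\kappa_2(z):=\nu e^z+\zeta_2e^{\alpha_2z},\qquad\zeta_j:=-e^{-i\theta_j}(\sigma_j\omega)^{\alpha_j}.
$$
The numbers $\alpha_j\zeta_j$ and $\operatorname{Im}\zeta_j>0$ are bounded. If $V\equiv0$, then letting $z\to-\infty$ gives $\alpha_1=\alpha_2$ and $\operatorname{Im}\zeta_1=\operatorname{Im}\zeta_2$. It then follows that $\kappa_1=\kappa_2$, so the laws are equal. Hence $V\not\equiv0$.

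Let $Z(z)$ be the vector formed by $1$, $\nu e^z$, $\alpha_1$, $\alpha_2$, the two functions $\alpha_j\zeta_je^{\alpha_jz}$, and their conjugates. The derivative of each coordinate is a fixed quadratic form in $Z$. The derivatives of $\kappa_j$ and $\bar\kappa_j$ are fixed linear forms in $Z$. So the $p$th derivatives of $e^{\kappa_1},e^{\bar\kappa_1},e^{\kappa_2},e^{\bar\kappa_2}$, each divided by the function itself, form a vector $P_p(Z)$ of fixed homogeneous polynomials of degree $p$.

By the Hilbert basis theorem, the submodule of $\mathbb C[Z]^4$ generated by the $P_p$ is finitely generated. Hence $P_r=\sum_{p<r}B_pP_p$ for some $r$, where $B_p$ is a homogeneous polynomial of degree $r-p$. Neither $r$ nor $B_p$ depends on the parameters. Consequently,
$$
V^{(r)}=\sum_{p<r}B_p(Z(z))\,V^{(p)}. \tag{13}
$$
In particular, $\|V\|:=\sum_{p<r}|V^{(p)}(0)|$ is positive and tame.

Fix $\bar\alpha<1$ larger than both $\alpha_j^*$, and let $M(z):=1+|\nu|e^z+e^{\bar\alpha z}$. Then $|Z|\le CM$ and $0\le M'\le M$. Gronwall's inequality for $\sum_{p<r}M^{-p}|V^{(p)}|$ gives $|V(z)|\le C\|V\|\exp(C|\int_0^zM|)$. Since $\nu\to0$, this implies
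$$
|V(\log t)|\le C\|V\|\,t^{-C}e^{t/2},\qquad t>0 .
$$
The coefficients of (13) converge locally uniformly, and the initial data of $V/\|V\|$ converge to a non-zero vector. So $V/\|V\|$ has a non-zero limit. By dominated convergence and moment uniqueness, $\Delta u$ is regular with sizes $\|V\|\omega^{m+1}$.

**Type T.** Cancellation forces $\omega_1/\omega_2\to1$ and $\alpha_1^*=\alpha_2^*$, and the ratio of the sizes tends to $1$. Assume that $\sigma_1\ge\sigma_2$, and put $\omega:=\omega_1$ and $y:=y_1$. Substituting $s=\sigma_j\omega t$ in (7) gives
$$
u_j^{(m)}=\frac{(-\varepsilon)^m\omega^{m+1}}\pi\Big(\int_0^yt^mw_j(t)\,dt+R_j\Big),\qquad w_j(t):=e^{-\nu_jt+b_jh_{\alpha_j}(t)}\sin(c_jt^{\alpha_j}),
$$
where
$$
(b_j,c_j):=(\sigma_j\omega)^{\alpha_j}(\cos\theta_j,\sin\theta_j)\to0,\qquad\nu_j:=\omega/\omega_j-h_{\alpha_j}(\sigma_j\omega)\cos\theta_j\to1 .
$$
We have $c_1/c_2\to1$, and $|w_j|\le Cc_je^{-t/2}$ for $t\le1/(\sigma_j\omega)$. Together with (7), this gives $R_j=O(c_1e^{-y/3})$.

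Let $\delta:=|\Delta\nu|+|\Delta b|+|\Delta\alpha|+|\Delta\log c|$. It tends to zero, and it is positive because these four numbers determine the law. Join the two vectors $(\nu,b,\alpha,\log c)$ by a segment. Along it $|b|\le y^{-\min_j\alpha_j}$, so $bh_\alpha(t)=o(1+t)$ uniformly on $(0,y]$. The gradient of $w$, divided by $c_1$, is thus bounded on $(0,y]$ by $Ce^{-t/2}$. It converges to
$$
t^{\alpha^*}e^{-t}\big(-t,\ h_{\alpha^*}(t),\ \log t,\ 1\big).
$$
These four functions are linearly independent. So $(c_1\delta)^{-1}\int_0^yt^m\Delta w\,dt$ converges to the $m$th moment of a non-zero function. It remains to show that $\Delta R=o(c_1\delta)$.

This is clear where $\delta\ge e^{-y/6}$. Suppose that $\delta<e^{-y/6}$. Since $|(b_1,c_1)|\ge y^{-2}$, inverting the formulas for $b_j,c_j,\nu_j$ shows that $\Delta\log\sigma$, $\Delta\log\theta$ and $\Delta y$ are $O(\delta y^C)=o(1)$. In particular $\theta_1^*=\theta_2^*$, so both slow parts are defined by the same rule. Moreover,
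$$R_j=(\sigma_j\omega)^{-m-1}E_m(\sigma_j/\sigma_1,y_j,\alpha_j,\theta_j).$$
The derivative bounds for $E_m$ now give $\Delta R=O(c_1\delta y^Ce^{-y/2})=o(c_1\delta)$.

**Type P.** Put $\tau:=A\log A-A-\log\sigma$, and use the coordinates $(\log\rho,\tau,A,\mu)$. The derivatives of $\log H_m$ in the first three coordinates are $1$, $l$ and
$$
\Lambda_l:=l\psi(1+lA)-l\log A,\qquad\text{where }|\Lambda_l-l\log l|\le1 .
$$
The bound follows from $0<\psi(1+z)-\log z<1/z$. Thus $\Delta\log H_m$ differs from $\Delta\log\rho+l\Delta\tau+(l\log l)\Delta A$ by at most $|\Delta A|$.

The vector $(\Delta\log\rho,\Delta\tau,\Delta A)$ is bounded. Otherwise we could normalise it, and resonance would give a unit vector with $|e_0+e_1l+e_2l\log l|\le|e_2|$ for all large $l$.

By (10), cancellation now forces $\Delta A\to0$ and $\Delta\tau\to0$. For large $l$ it then reads
$$
e^{(\Delta\log\rho)^*}\varepsilon_1^mS_l(\rho_1^*)=\varepsilon_2^mS_l(\rho_2^*).
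$$
Both sides are exponential polynomials in $l$. Comparing their frequencies and amplitudes gives $\rho_1^*=\rho_2^*$, $\varepsilon_1=\varepsilon_2$ and $\Delta\log\rho\to0$. When $\rho^*=1/2$, the signs agree by our choice of $\varepsilon$. Therefore
$$d:=|\Delta\log\rho|+|\Delta\tau|+|\Delta A|\to0.$$

Join the two parameter vectors by a segment. Along it, $H_m$ changes by a factor $1+o(1)$ and $|x-\mu|$ is at most its larger end value. Since $|y|r_m=|x-\mu|H_{m+1}/H_m$, the relation $A^C|y|r_m\to0$ holds along the whole segment.

By (8), the derivatives of $u^{(m)}(x)-u^{(m)}(\mu)$ in $(\log\rho,\tau,A)$ are $O(A^C|y|r_mH_m)=o(H_m)$. The value $u^{(m)}(\mu)$ is explicit, and $\partial_\mu u^{(m)}(x)=-u^{(m+1)}(x)$. Writing $S_l=S_l(\rho^*)$, we obtain
$$
\begin{aligned}
\pi(-\varepsilon)^m\Delta u^{(m)}={}&H_m\big[\pi l\cos(\pi\rho^*l)\,\Delta\log\rho+(l\Delta\tau+\Lambda_l^*\Delta A)S_l+o(d)\big]\\
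&+\varepsilon H_{m+1}\,\Delta\mu\,\big[S_{l+1}+o(1)\big].
\end{aligned}
$$

Suppose first that $|\Delta\mu|H_{m+1}=o(dH_m)$ for every $m$. Then $d>0$. With sizes $dH_m$, the limit sequence is, up to the factor $\pi^{-1}(-\varepsilon)^m$,
$$
e_0\pi l\cos(\pi\rho^*l)+(e_1l+e_2\Lambda_l^*)S_l,\qquad(e_0,e_1,e_2)\ne0.
$$
If this vanished for all large $l$, its growth would give $e_2=0$. The independence of $\cos(\pi\rho^*l)$ and $S_l$ would then give $e_0=e_1=0$. So the difference is regular.

Otherwise $\Delta\mu\ne0$ and $dH_{m_0}=O(|\Delta\mu|H_{m_0+1})$ for some $m_0$. We then use the sizes $|\Delta\mu|H_{m+1}$. Relative to them, $dH_m$ is at most $Cr_{m_0}/r_m$. If $A^*=\infty$, this ratio tends to $0$ for $m>m_0$. If $1<A^*<\infty$, its limit is at most $Cl^{-A^*}$, with $C$ independent of $l$. In both cases (10) shows that the term $S_{l+1}$ prevails for infinitely many $l$. So the difference is again regular.

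**Type S.** Let $\underline\eta:=\min(\eta_1,\eta_2)$ and $d:=|\Delta(1/\eta)|+|\Delta\alpha|/\underline\eta$. By (11) and (12),
$$
\Delta\log|v^{(m)}|=p_0+p_1m+p_2m^2+O(d/\underline\eta), \tag{14}
$$
with the tame coefficients
$$
\begin{aligned}
p_2&=-\tfrac12\Delta(1/\eta),\\
p_1&=\Delta\log k+\tfrac12\Delta\big((\alpha-1)/\eta\big),\\
p_0&=-\Delta(\eta/\alpha)+\Delta\log k-\tfrac12\Delta\log\eta+\Delta\big(\chi(\alpha)/\eta\big).
\end{aligned}
$$

Put $\delta:=|p_0|+|p_1|+|p_2|$. We claim that $d=O(\delta)$. If $\eta_1/\eta_2\notin[\frac12,2]$, this follows from $|p_2|\ge1/(4\underline\eta)$. Otherwise we get, successively,
$$
\Delta\log\eta=O(\underline\eta\delta),\qquad\Delta\log k=O(\delta+d),\qquad\Delta(\eta/\alpha)=O(\underline\eta\delta+d).
$$
Since $\eta_j/\alpha_j\ge\underline\eta/2$, it follows that $|\Delta\alpha|\le2|\Delta\log\alpha|=O(\underline\eta\delta+d/\underline\eta)$. Hence $d=O(\delta+d/\underline\eta^2)$, which proves the claim.

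If $\delta=0$, then $\alpha$, $\eta$ and $k$ agree for the two laws. For $X$ with density $f^0$, the cumulant function $K$ of $\varepsilon X$ satisfies $K''(s)=\eta k^{-\alpha}s^{\alpha-2}$, $K'(k)=\varepsilon x$ and $K(0)=0$. So $f_1^0\equiv f_2^0$.

If $\delta>0$, then (14) equals $\delta(e_0+e_1m+e_2m^2+o(1))$ with $(e_0,e_1,e_2)\ne0$. Cancellation forces $\delta\to0$. Exponentiating shows that $\Delta v$ is regular with sizes $\delta H_m$. ∎

### A.4. Proof of Proposition 6

On $J_n$, the function $g$ is a signed sum of at most four regular terms, namely the parts of $f_1$ and $f_2$. The two parts of one density are not resonant, by Lemma 7. Hence each term is resonant with at most one other term.

Replace every cancelling pair by its difference, and drop the difference if it is zero. By Lemma 9, all terms are still regular. At least one term remains, since otherwise $f_1=f_1^0\equiv f_2^0=f_2$.

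A new term is not resonant with any other term. To see this, suppose that it comes from the two slow parts. The ratio of its consecutive sizes is then comparable to such a ratio for each slow part. By Lemma 7, it is negligible compared with the ratio $k$ of either fast part. The same reasoning applies to a term coming from the two fast parts. By Lemma 8 there is no other possibility. Thus the sum over each class of resonant terms is regular.

For any two terms, the logarithm of the ratio of their sizes is convex or concave in $m$. Indeed, $\log H_m$ is affine except for type P. For type P its second derivative is $\sum_{j\ge0}(l+j/A)^{-2}$, which is positive and increases with $A$. A new term of type P leaves no other term of that type.

A pointwise limit in $[-\infty,\infty]$ of convex sequences is eventually $+\infty$, eventually $-\infty$, or eventually finite. Therefore, for any two non-resonant terms, the sizes of one are negligible compared with those of the other for all large $m$.

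Consequently, one class of resonant terms dominates all the others for every large $m$. Let $H_m$ and $\gamma_m$ be the sizes and the limit sequence of its sum. Choose a large $m$ with $\gamma_m\ne0$. Then $g^{(m)}/H_m\to\gamma_m$ uniformly on $J_n$, which contradicts (3). ∎
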